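\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{pro}{Proposition}
\newtheorem{cor}[pro]{Corollary}
\newtheorem{lem}[pro]{Lemma}
\newcommand{\He}{\operatorname{He}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{Small-signal stability of power systems with voltage droop and line dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamics of line currents can destabilize inverter-based grids that a quasi-static model certifies as stable. This paper extends the bus-level stability conditions of Niehues, Delabays, B\"uttner and Hellmann from quasi-static lines to dynamic series $RL$ lines with positive resistance, at loaded operating points. As in their work, devices implement an exact $V$--$q$ droop in powers rotated by the impedance angle. Lines of different $R/X$ ratio may meet at a bus if its device rotates each line current separately. Every bus is tested alone, with the midpoints of its lines held fixed. If each test system is stable, has positive static stiffness and satisfies one explicit $2\times2$ frequency inequality, then the grid has exactly as many unstable eigenvalues as a static power flow matrix has negative ones. The known local bound on the droop coefficients therefore carries over unchanged. The inequality cannot be relaxed: a bus that strictly violates it at one frequency is destabilized by suitable neighbors that pass the test. For droop control with sufficient inertia and a sufficiently slow voltage loop, we obtain a closed-form bound on the frequency droop gain that grows like $X/R$.
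\end{abstract}

\section{Introduction}

Stability requirements for a grid with many inverters are most useful when they can be checked one bus at a time. Niehues, Delabays, B\"uttner and Hellmann \cite{NDBH} found such requirements for heterogeneous grid-forming devices with an exact $V$--$q$ droop. The transfer matrix from power to complex frequency \cite{Milano} has to be stable and strictly accretive, and the droop coefficient has to satisfy a bound set by the neighboring voltages. For lossless grids, Ba\v{c}i\'c \emph{et al.} \cite{Bacic} have since shown that stability with such devices is equivalent to the definiteness of one static matrix. The role of loading is also studied in \cite{Wang}. The results of \cite{NDBH,Bacic} assume quasi-static lines, and \cite{NDBH} names line dynamics as an open extension. The obstacle is that a dynamic network is not passive in these variables \cite{Dey}.

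Explicit conditions that include line dynamics are known in restricted settings. Those of \cite{Gross,Saba} concern the frequency dynamics alone. The reduction to two-bus systems in \cite{Gorbunov} needs a common droop ratio. Closest to our aim, H\"aberle \emph{et al.} \cite{Haberle} give tuning rules for diagonal first-order droop, in a network model that neglects the steady-state angle differences and drops some terms of order $R/X$. There are also frameworks based on gain and phase \cite{Huang}, on multipliers \cite{Vorobev}, and on quadratic constraints for a bus together with its lines \cite{Hallinan}. They accept more general devices than we do. In return, multipliers or frequency bands that suit all devices at the given operating point have to be found.

In this paper we extend the theorem of \cite{NDBH} to dynamic $RL$ lines without approximating the line model or the operating point. We keep the exact droop in rotated powers. The accretivity condition is replaced by a single-bus test that has no free parameter and uses gain as well as phase information. For quasi-static lines we recover \cite[Prop.~1]{NDBH} and, in the absence of shunts, the exact criterion of \cite{Bacic}. For dynamic lines we also prove a converse, which shows that the frequency inequality in the test cannot be weakened. To our knowledge, both the test and its converse are new.

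Several ingredients come from earlier work. That line dynamics acts as a filter on the static flow is noted in \cite{Buttner,NDBH}. Bounding a Laplacian by twice its diagonal is a standard route to local conditions \cite{Pates}. Our inequality is a relaxed negative imaginary property \cite{Lanzon}. We count eigenvalues by adapting the homotopy of \cite{Bacic} to a matrix that lives on the lines, and the converse is in the spirit of converse passivity theorems \cite{Khong}.

\section{Statement of the main result}
\label{sec:main}

Consider a connected grid with at least two buses and a device at each bus. Buses without devices are added in Section~\ref{sec:passive}. The voltages $v_n=V_ne^{j\varphi_n}$ are written in a frame rotating at the operating frequency $\Omega>0$. A superscript $^\circ$ marks the operating point, where $V_n^\circ>0$. We write $\He\bm M=(\bm M+\bm M^\dagger)/2$.

A line $e=\{n,m\}$ has resistance $R_e>0$, inductance $\ell_e>0$ and impedance $z_e=R_e+j\Omega\ell_e$. Its current obeys
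\begin{equation}\label{eq:line}
\ell_e\,\tfrac{d}{dt}i_{nm}=-z_ei_{nm}+v_n-v_m .
\end{equation}
We set
\[
b_e=\frac1{|z_e|},\quad \lambda_e=\frac{z_e}{\ell_e}=r_e+j\Omega,\quad \tau_e=\frac{r_e}{|\lambda_e|^2},
\]
and, with $\bm J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$,
\[
\bm\Theta_e=(r_e\bm I+\Omega\bm J)^{-1},\qquad \bm F_e(s)=(\bm I+s\bm\Theta_e)^{-1}.
\]
Note that $\He\bm\Theta_e=\tau_e\bm I$. Any line may instead be \emph{quasi-static}, meaning that the left side of \eqref{eq:line} is replaced by zero. For such a line we allow $R_e=0$ and put $\bm\Theta_e=\bm0$, $\tau_e=0$ and $1/r_e=0$.

The devices react to the rotated powers
\begin{equation}\label{eq:sigma}
\sigma_n=q_n+jp_n:=\overline v_n\sum_{e=\{n,m\}}\frac{z_e}{|z_e|}\,i_{nm}.
\end{equation}
For lossless lines these are the usual reactive and active power. If the lines at bus $n$ share one $R/X$ ratio, \eqref{eq:sigma} is the rotation of the nodal power used in \cite{NDBH}, up to a constant factor. Otherwise the device has to measure its line currents separately.

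Let $\bm x_n=(u_n,\theta_n)^\top=(\Delta V_n/V_n^\circ,\Delta\varphi_n)^\top$, so that $\dot{\bm x}_n$ is the complex frequency. The device model is that of \cite{NDBH}:
\begin{equation}\label{eq:device}
s\bm x_n=-\bm T_n(s)\bmat{\Delta q_n+\alpha_n\Delta V_n\\ \Delta p_n},\qquad\alpha_n\in\mathbb R .
\end{equation}
Here $\bm T_n$ is the proper transfer matrix of a real finite-dimensional linear system. We do not assume that this system is stable.

The \emph{test system} of bus $n$ consists of its device and the adjacent halves of its lines, with the voltages at the line midpoints held at their operating values. In the test system, the input vector in \eqref{eq:device} equals $\bm G_n(s)\bm x_n$, where
\begin{gather}
\bm G_n(s)=\bm A_n+\sum_{e\ni n}k_{ne}\bm F_e(s),\qquad k_{ne}=2b_e(V_n^\circ)^2,\label{eq:G}\\
\bm A_n=\bmat{\alpha_nV_n^\circ+q_n^\circ&p_n^\circ\\p_n^\circ&-q_n^\circ}.\nonumber
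\end{gather}
The response of $\bm x_n$ to a change of the power set points is therefore
\[
\bm X_n(s)=\bigl(s\bm I+\bm T_n(s)\bm G_n(s)\bigr)^{-1}\bm T_n(s).
\]
We also need the constant
\[
c_n=\sum_{e\ni n}k_{ne}/\tau_e ,
\]
with $1/c_n=0$ if a line at $n$ is quasi-static. Finally, let $\bm H$ be the Jacobian of the steady-state values of $(q_n+\alpha_nV_n,p_n)$ with respect to $(\ln V_n,\varphi_n)$, taken over all buses. It is symmetric, see \eqref{eq:H}, and its kernel contains the uniform phase shift.

\begin{pro}[Small-signal stability with $V$--$q$ droop and line dynamics]\label{pro:main}
Suppose that every bus satisfies the following two conditions.

\smallskip\noindent\textup{(C1)} The test system is asymptotically stable, and its static stiffness $\bm G_n(0)$ is positive definite.

\smallskip\noindent\textup{(C2)} For all $\omega\in[0,\infty)$, with the limit taken at $\omega=0$,
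\begin{equation}\label{eq:Pi}
\bm\Pi_n(\omega):=\frac{\bm X_n(j\omega)^\dagger-\bm X_n(j\omega)}{2j\omega}+\frac1{c_n}\bm I\succ0 .
\end{equation}

Then the number of eigenvalues of the linearized grid in the open right half-plane equals the number of negative eigenvalues of $\bm H$. The only eigenvalue on the imaginary axis is $0$, and it is semisimple with multiplicity $\dim\ker\bm H$.

In particular, the linearized grid is Lyapunov stable if every bus also satisfies

\smallskip\noindent\textup{(C3)} $|\varphi_n^\circ-\varphi_m^\circ|<\pi/2$ for all neighbors $m$, and
\begin{equation}\label{eq:alpha}
\alpha_n\ge\alpha_n^{\min}:=2\!\!\sum_{e=\{n,m\}}\!\!b_e\Bigl(\frac{V_m^\circ}{\cos(\varphi_n^\circ-\varphi_m^\circ)}-V_n^\circ\Bigr).
\end{equation}
If in addition \eqref{eq:alpha} is strict at one bus, the linearized grid is exponentially stable up to a uniform phase shift. Condition \textup{(C3)} at bus $n$ implies $\bm G_n(0)\succ0$.
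\end{pro}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Condition (C3) is the network condition of \cite{NDBH}, so the line dynamics costs nothing there. Its whole effect is contained in (C1) and (C2), which involve only the device, its own lines, and $V_n^\circ$, $p_n^\circ$, $q_n^\circ$. Without the term $\bm I/c_n$, (C2) would require $\bm X_n$ to be negative imaginary. That term is the allowance provided by the line resistances.

For the devices admitted in \cite{NDBH}, stability of the test system need not be checked separately.

\begin{cor}\label{cor:passive}
Let $\bm T_n$ be internally stable with $\He\bm T_n(j\omega)\succ0$ at all finite $\omega$, and let $\bm G_n(0)\succ0$. At $s=j\omega$, put
\[
\bm W_n=s\bm T_n^{-1}+\bm G_n,\qquad\bm\Gamma_n=\sum_{e\ni n}k_{ne}\tau_e\bm F_e^\dagger\bm F_e .
\]
Then \textup{(C1)} and \textup{(C2)} hold if and only if, for all $\omega\ge0$,
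\begin{equation}\label{eq:W}
\He\bm T_n^{-1}+\frac1{c_n}\bm W_n^\dagger\bm W_n\succ\bm\Gamma_n .
\end{equation}
It is sufficient that, for all $\omega\ge0$,
\begin{equation}\label{eq:floor}
\He\bm T_n^{-1}\succ\gamma_n\bm I,\qquad\gamma_n:=\sum_{e\ni n}k_{ne}/r_e .
\end{equation}
\end{cor}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For quasi-static lines $\gamma_n=0$, and \eqref{eq:floor} follows from $\He\bm T_n\succ0$. Thus \cite[Prop.~1]{NDBH} is a special case of Proposition~\ref{pro:main}, and its requirement at $s=\infty$ can be dropped.

Section~\ref{sec:concrete} turns the conditions into tuning rules. Section~\ref{sec:tight} gives the converse, Section~\ref{sec:passive} treats buses without devices, and Section~\ref{sec:discussion} discusses what remains open. The longer proofs are in the appendices.

\section{Concrete systems}
\label{sec:concrete}

We drop the bus index. When all lines at the bus are dynamic with the same ratio $\rho=R/X=r/\Omega$, we also drop the line index and write $k=\sum_ek_{ne}$.

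\subsection{Generalized droop}

Take a constant gain matrix with arbitrary cross-coupling,
\[
\bm T=\bmat{C^V_q&C^V_p\\C^\omega_q&C^\omega_p},\qquad D:=\det\bm T>0 .
\]
The matrices $\He\bm T^{-1}$ and $(\He\bm T)/D$ have the same eigenvalues. Hence \eqref{eq:floor} reads
\begin{align*}
C^V_q+C^\omega_p&>2\gamma D,\\
(C^V_q-\gamma D)(C^\omega_p-\gamma D)&>\tfrac14(C^V_p+C^\omega_q)^2 .
\end{align*}
These are the inequalities of \cite{NDBH} with both diagonal gains lowered by $\gamma D$.

Some such correction is necessary. Join two buses with $\bm T=\eta\bm I$, $\alpha=0$ and equal complex voltages by one line. The conditions of \cite{NDBH} hold for every $\eta>0$. In complex notation, the mode $\bm x_1=-\bm x_2$ has the characteristic equation
\[
s^2+\lambda s+\eta k\lambda=0 .
\]
Separating real and imaginary parts shows that a root is imaginary only for $\eta k=r(1+\rho^2)$. Both roots are stable for small $\eta$, and one is unstable for large $\eta$. So this mode is unstable exactly when $\eta\gamma>1+\rho^2$, whereas \eqref{eq:floor} asks for $\eta\gamma<1$. At $R/X=0.1$ the two thresholds differ by one percent.

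\subsection{Third-order models}

Droop control with filtered power measurements has the form
\begin{equation}\label{eq:third}
M\ddot\varphi+d_p\dot\varphi=-\Delta p,\qquad t_q\dot V=-\Delta V-\Delta q/\alpha,
\end{equation}
with positive parameters. With $d_q=\alpha V^\circ t_q$ we get $\bm T^{-1}=\diag(d_q,\,d_p+Ms)$. Condition \eqref{eq:floor} holds for every inertia $M$ if $d_p,d_q>\gamma$. The gain term in \eqref{eq:W} lets inertia take the place of much of this damping.

\begin{pro}[Tuning rule with inertia]\label{pro:third}
Let the lines at a bus be dynamic with a common $R/X$ ratio, and let $\bm G(0)\succ0$ and $|\sigma^\circ|\le k$. The device \eqref{eq:third} satisfies \textup{(C1)} and \textup{(C2)} if
\begin{equation}\label{eq:rule}
d_q>\frac{2k}{r},\qquad M\ge\frac{4k}{r|\lambda|},\qquad d_p\ge11\,k\tau .
\end{equation}
If $d_p<k\tau$, then two identical devices \eqref{eq:third} joined by one unloaded line are unstable for all sufficiently large $M$.
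\end{pro}

\begin{proof}
See Appendix~\ref{app:third}.
\end{proof}

The assumption $|\sigma^\circ|\le k$ holds whenever $|v_n^\circ-v_m^\circ|\le2V_n^\circ$ for all neighbors. In terms of the normalized frequency droop gain $g=k/(2\Omega d_p)$, the last inequality in \eqref{eq:rule} is
\[
g\le\frac{1+\rho^2}{22\rho}.
\]
By the second claim, no rule that covers all large inertias can improve this by more than a factor of $11$. The corresponding rule in \cite[Eq.~(25d)]{Haberle} limits $g$ to about $2\rho/5$ for small $\rho$, whatever the inertia. The admissible gain thus changes from order $R/X$ to order $X/R$. This is a comparison of scales, since \cite{Haberle} uses unrotated powers in an approximate network.

For a numerical example in per unit, take $V^\circ=1$ at all buses, $\sum_{e\ni n}b_e=5$, $\rho=0.1$ and $\Omega=100\pi\,\mathrm s^{-1}$. Then \eqref{eq:rule} holds if $d_q\ge0.64$, $M\ge0.0041$ and $d_p\ge0.035$. Droops of $5\%$ with filter constants of $0.1\,$s give $d_q=2$, $M\approx0.0064$ and $d_p\approx0.064$. Since $\alpha=20$, (C3) holds for line angles up to $70^\circ$. Every such grid is therefore stable, whatever its size. Here $g=0.25$, while the limit in \cite{Haberle} is $0.04$.

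\subsection{Additional lags}

Accretivity restricts the relative degree of a device, see \cite{Peng}. Proposition~\ref{pro:main} does not, provided that $c<\infty$. Let $\bm T$ satisfy (C1) and (C2), and multiply it by $h(s)=(1+\epsilon s)^{-l}$ for a fixed integer $l\ge1$. Then
\[
s\bm I+h\bm T\bm G=(s\bm I+\bm T\bm G)\bigl(\bm I-(1-h)\bm X\bm G\bigr).
\]
In the closed right half-plane $|1-h|\le l\epsilon|s|$ and $s\bm X$ is bounded, so (C1) persists for small $\epsilon>0$. The matrix $\bm X$ changes by
\[
(1-h)\bigl(\bm I-(1-h)\bm X\bm G\bigr)^{-1}(\bm X\bm G-\bm I)\bm X,
\]
so $\bm\Pi$ changes by $O(\epsilon)$ uniformly in $\omega$. Since $\bm\Pi(\omega)\to\bm I/c\succ0$ as $\omega\to\infty$, (C2) persists as well. In the same way, fast lags of any order are tolerated at every bus of a certified grid with dynamic lines.

\section{Tightness of the conditions}
\label{sec:tight}

A local condition cannot be necessary for each individual grid, because a poorly tuned device may be rescued by its neighbors. One can ask instead whether any further bus could be admitted alongside those that pass the test. To include inexact droop in this question, we allow the input $\Delta p_n$ in \eqref{eq:device} to be replaced by $\Delta p_n+\beta\Delta V_n$ at one bus. This adds $\beta V_n^\circ$ to the lower left entry of $\bm A_n$.

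\begin{pro}[Converse]\label{pro:converse}
Fix a bus $n$, its device, its lines and the operating voltages at both ends of these lines. Assume that the lines are dynamic, that their angle differences are below $\pi/2$, and that the test system has no eigenvalue on the imaginary axis.

\textup{(a)} Suppose that $\bm\Pi_n(\omega_*)$ has a negative eigenvalue for some $\omega_*>0$. This is always the case if $\beta\ne0$. In the star formed by $n$ and its neighbors $m$, choose any $\alpha_m\ge\alpha_m^{\min}$. Then there are devices at the neighbors that satisfy \textup{(C1)--(C3)} and for which the star has an eigenvalue with positive real part.

\textup{(b)} Suppose that $\beta=0$, $\bm G_n(0)\succ0$ and \textup{(C2)} hold, but that the test system is unstable. Then every grid that contains this bus, and whose other buses satisfy \textup{(C1)} and \textup{(C2)}, is unstable.
\end{pro}

\begin{proof}
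See Appendix~\ref{app:converse}.
\end{proof}

Thus, among buses with dynamic lines that satisfy (C3), the class defined by (C1) and (C2) can be enlarged at most by boundary cases. Part (a) also shows that a device with $\beta\neq0$ cannot be made compatible with the whole class. The neighbors constructed in the proof need not be accretive or open-loop stable. The proposition therefore does not exclude other criteria that admit some new devices and reject some of ours.

\section{Buses without devices}
\label{sec:passive}

Suppose now that some buses inject no current. Assume that, for each connected component of these buses, the lines touching it are dynamic with a common $\lambda$. We treat such a component and its lines as one element $e$, and apply Kron reduction in the time domain \cite{Caliskan}.

By \eqref{eq:line} and Kirchhoff's current law, $\sum_mb_{\{i,m\}}(v_i-v_m)=0$ holds at all times at every interior bus $i$. The rotated currents entering the element are thus $\bm F_e(s)$ times the Kron-reduced Laplacian applied to the device voltages. All internal modes lie at $-\lambda$ and $-\overline\lambda$. The quadratic form of the reduced Laplacian is the minimum of $\sum b_{\{i,m\}}|\Delta v_i-\Delta v_m|^2$ over the interior voltages. Setting these to zero shows that \eqref{eq:Kbound} below holds with $k_{ne}=(V_n^\circ)^2\sum_ib_{\{n,i\}}$, summed over the lines from $n$ into the element.

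The eigenvalue count in Appendix~\ref{app:main} uses only \eqref{eq:Kbound} and the fact that the coupling matrices commute with $\bm J$. Hence Proposition~\ref{pro:main} and Corollary~\ref{cor:passive} remain valid with two changes. First, a line that leads to a bus without a device is held fixed at its far end, so it enters \eqref{eq:G} without the factor $2$. Second, $\bm H$ and (C3) refer to the reduced network. For an inverter connected through its own series impedance to such a network, (C1) and (C2) become a test against an infinite bus behind that impedance.

\section{Discussion and Conclusion}
\label{sec:discussion}

For devices with exact droop in the rotated powers, we have split the stability problem with dynamic $RL$ lines into two parts. The dynamic part is a test on each bus, whose frequency inequality cannot be relaxed. Once all buses pass it, stability is decided by the same matrix $\bm H$ as for quasi-static lines. Any criterion for the definiteness of $\bm H$, including the sharper ones in \cite{Bacic}, then applies with line dynamics.

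Some restrictions remain. The lines have no shunt capacitance, and loads are covered only if they fit \eqref{eq:device} and pass the test. Conventional droop on unrotated powers in a lossy grid is not covered, and neither is a device that sees only its total current at a bus with mixed $R/X$ ratios. Proposition~\ref{pro:converse} shows that a local theory for inexact droop will have to demand more of the other devices than (C1)--(C3).

\appendices

\section{Notational preliminaries}

Complex numbers are identified with vectors in $\mathbb R^2$, so that multiplication by $j$ becomes $\bm J$. Multiplication by $v_n^\circ$ becomes $\bm V_n=V_n^\circ e^{\varphi_n^\circ\bm J}$, with $\bm V_n^\top\bm V_n=(V_n^\circ)^2\bm I$. The resulting real transfer matrices are then evaluated at complex $s$ and act on complex vectors.

The vector $\bm x$ stacks the $\bm x_n$. The matrices $\bm A$, $\bm T$, $\bm G$ and $\bm X$ are the direct sums of their nodal blocks. On stacked vectors, $\bm J$, $\bm\Theta_e$ and $\bm F_e$ act bus by bus. We write $\nu_+(f)$ for the number of zeros of $f$ with positive real part, and $\nu_-(\bm S)$ for the number of negative eigenvalues of a symmetric matrix, both with multiplicity. All systems are real, so frequency inequalities for $\omega\ge0$ extend to $\omega<0$ by conjugation.

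\section{Eigenvalue counting preliminaries}

The first lemma is a form of the homotopy argument in \cite{Bacic}.

\begin{lem}\label{lem:homotopy}
Let $\bm S$ be real symmetric. For $t\in[0,1]$, let
\[
f_t(s)=g_t(s)\det\bigl(\bm S+s\bm P_t(s)\bigr),
\]
where $g_t$ and $\bm P_t$ are rational without imaginary poles and $g_t$ has no imaginary zeros. Assume that
\begin{enumerate}
\item $f_t$ is analytic on a fixed neighborhood of the closed right half-plane and jointly continuous in $(t,s)$;
\item its zeros in that half-plane are bounded uniformly in $t$;
\item $\Re\,\bm w^\dagger\bm P_t(j\omega)\bm w>0$ whenever $\omega\in\mathbb R$ and $\bm0\ne\bm w\in\ker(\bm S+j\omega\bm P_t(j\omega))$.
\end{enumerate}
Then $f_t$ vanishes to order exactly $\dim\ker\bm S$ at the origin, has no other imaginary zero, and $\nu_+(f_t)$ does not depend on $t$.
\end{lem}

\begin{proof}
For a kernel vector at $\omega\ne0$, the imaginary part of $\bm w^\dagger(\bm S+j\omega\bm P_t)\bm w=0$ contradicts assumption 3.

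At the origin, use an orthonormal basis adapted to $\ker\bm S$ and divide the columns belonging to $\ker\bm S$ by $s$. At $s=0$ the result is block triangular. Its diagonal blocks are the restriction of $\bm S$ to its range and the compression of $\bm P_t(0)$ to $\ker\bm S$. The latter is invertible by assumption 3.

Hence $f_t(s)/s^{\dim\ker\bm S}$ is a continuous family of analytic functions without zeros on the boundary of a large right half-disc. The argument principle completes the proof.
\end{proof}

\begin{lem}\label{lem:count}
Let $\bm X$ be the transfer matrix of a real strictly proper system whose characteristic polynomial $\chi$ has no imaginary root. Let $\bm X(0)$ be symmetric and positive definite, and put $\bm U(s)=(\bm X(0)-\bm X(s))/s$. Let $\bm\Theta$ be a direct sum of line matrices $\bm\Theta_e$. Let $\bm B$ and $\bm D=\bm D^\top$ be real matrices with
\begin{equation}\label{eq:two}
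\bm B\bm D\bm B^\top\preceq\He\bm\Theta,\qquad\He\bm U(j\omega)+\bm D\succ0
\end{equation}
for all $\omega\in\mathbb R$. Put $\bm L=\bm X(0)^{-1}-\bm B^\top\bm B$ and
\[
f(s)=\chi(s)\det\bigl(\bm I-\bm X(s)\bm B^\top(\bm I+s\bm\Theta)^{-1}\bm B\bigr).
\]
Then $\nu_+(f)=\nu_+(\chi)+\nu_-(\bm L)$. Moreover, $f$ vanishes to order $\dim\ker\bm L$ at the origin and has no other imaginary zero.
\end{lem}

\begin{proof}
The polynomial $\det(\bm I+s\bm\Theta)$ has no zero in the closed right half-plane. By Sylvester's determinant identity, its product with $f$ equals
\[
\chi\det(\bm I+s\bm\Theta-\bm B\bm X\bm B^\top)=\chi\det(\bm S+s\bm P),
\]
where $\bm S=\bm I-\bm B\bm X(0)\bm B^\top$ and $\bm P=\bm\Theta+\bm B\bm U\bm B^\top$. Replace $\bm P$ by $a\bm P+t\bm I$, and move $(a,t)$ along straight segments from $(1,0)$ to $(1,1)$ and then to $(0,1)$. The matrix in the determinant becomes
\begin{equation}\label{eq:path}
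(1-a)\bm S+a\bm I+s(a\bm\Theta+t\bm I)-a\bm B\bm X(s)\bm B^\top .
\end{equation}
We check the three assumptions of Lemma~\ref{lem:homotopy}.

First, insert a state-space formula for $\bm X$. By the Schur determinant formula, $\chi$ times the determinant of \eqref{eq:path} is a polynomial in $(s,a,t)$.

Second, let $\Re s\ge0$ and let $|s|$ be large, so that $\bm X(s)$ is small. On the first segment, each block of $\bm I+s(\bm\Theta+t\bm I)$ has smallest singular value at least $1$. Indeed, this value is $|1+ts|$ if $\bm\Theta_e=\bm0$, and at least $\tau_e|s|-1$ otherwise. On the second segment, $\|(a\bm\Theta+\bm I)^{-1}\|\le1$ and the terms without a factor $s$ are bounded. So \eqref{eq:path} is invertible for large $|s|$, uniformly along the path.

Third, at $s=j\omega$,
\[
\He\bm P=(\He\bm\Theta-\bm B\bm D\bm B^\top)+\bm B(\He\bm U+\bm D)\bm B^\top\succeq0 .
\]
This settles the case $t>0$. For $t=0$, suppose that $\Re\,\bm w^\dagger\bm P\bm w=0$. By \eqref{eq:two} we get $\bm B^\top\bm w=\bm0$, and then $\bm w^\dagger(\He\bm\Theta)\bm w=0$. Thus $\bm w$ is supported on the zero blocks of $\bm\Theta$, and $(\bm S+s\bm P)\bm w=\bm w$. Such a vector lies in the kernel only if it is zero.

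At the end of the path the function is $\chi\det(\bm S+s\bm I)$, which has $\nu_+(\chi)+\nu_-(\bm S)$ zeros with positive real part. Finally, $\bm S$ and $\bm L$ are the two Schur complements of
\[
\bmat{\bm X(0)^{-1}&\bm B^\top\\\bm B&\bm I}.
\]
Both diagonal blocks are positive definite, so $\bm S$ and $\bm L$ have the same numbers of negative and of zero eigenvalues.
\end{proof}

\section{Linear form of power grids with line dynamics}

\subsection{The network response}

By \eqref{eq:line}, the rotated current $\iota_{nm}=z_ei_{nm}/|z_e|$ of a dynamic line satisfies
\[
\lambda_e^{-1}\dot\iota_{nm}+\iota_{nm}=b_e(v_n-v_m).
\]
For both kinds of line we obtain $\Delta\iota_{nm}=b_e\bm F_e(\bm V_n\bm x_n-\bm V_m\bm x_m)$. Linearizing \eqref{eq:sigma} gives
\[
\Delta\sigma_n=\sigma_n^\circ(u_n-j\theta_n)+\overline v_n^\circ\sum_m\Delta\iota_{nm}.
\]
The first term and $\alpha_n\Delta V_n$ add up to $\bm A_n\bm x_n$. The stacked inputs of the devices are therefore $(\bm A+\sum_e\bm F_e\bm K_e)\bm x$, where $\bm K_e$ is the symmetric matrix defined by
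\[
\bm x^\top\bm K_e\bm x=b_e\|\bm V_n\bm x_n-\bm V_m\bm x_m\|^2 .
\]
It commutes with $\bm J$. At $s=0$ we find
\begin{equation}\label{eq:H}
\bm H=\bm A+\sum_e\bm K_e .
\end{equation}
A half line with fixed midpoint has $\Delta\iota_{nm}=2b_e\bm F_e\bm V_n\bm x_n$, which gives \eqref{eq:G}.

Let $\widehat{\bm K}_e=\bigoplus_nk_{ne}\bm I$, with $k_{ne}=0$ for $n\notin e$. The quadratic form of $\widehat{\bm K}_e-\bm K_e$ is $b_e\|\bm V_n\bm x_n+\bm V_m\bm x_m\|^2$, so
\begin{equation}\label{eq:Kbound}
\bm0\preceq\bm K_e\preceq\widehat{\bm K}_e .
\end{equation}

\subsection{The full system}

The network response equals $\bm G-\bm Q$, where
\[
\bm Q(s)=\sum_e\bm F_e(s)(\widehat{\bm K}_e-\bm K_e).
\]
Let $\chi_T$ and $\chi_L$ be the characteristic polynomials of the internal device states and of the line currents. The roots of $\chi_L$ are $-r_e\pm j\Omega$. The integrators in \eqref{eq:device} rule out algebraic loops, so the grid has the characteristic polynomial
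\[
\chi_{\rm grid}=\chi_T\chi_L\det\bigl(s\bm I+\bm T(\bm G-\bm Q)\bigr).
\]
Each line occurs in two test systems. The characteristic polynomials $\chi_n$ of the test systems thus multiply to $\chi_T\chi_L^2\det(s\bm I+\bm T\bm G)$, and
\begin{equation}\label{eq:char}
\chi_L\,\chi_{\rm grid}=\Bigl(\prod_n\chi_n\Bigr)\det(\bm I-\bm X\bm Q).
\end{equation}

If $\chi_n(0)\ne0$, then
\begin{equation}\label{eq:dc}
\bm X_n(0)=\bm G_n(0)^{-1}.
\end{equation}
Indeed, take any constant $\bm x_n$ and shift the set points by $\bm G_n(0)\bm x_n$. The device input vanishes, so $\bm x_n$ with static currents and zero internal states is an equilibrium. It is the only one, hence $\bm X_n(0)\bm G_n(0)\bm x_n=\bm x_n$.

Equations \eqref{eq:char} and \eqref{eq:dc} do not use the symmetry of $\bm A_n$. When $\bm A_n$ is symmetric, so is $\bm X_n(0)$, and
\begin{equation}\label{eq:PiU}
\bm\Pi_n(\omega)=\He\bm U_n(j\omega)+\bm I/c_n
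\end{equation}
with $\bm U_n=(\bm X_n(0)-\bm X_n)/s$. In particular, the limit in (C2) exists.

\section{Proof of the main Proposition \ref{pro:main}}
\label{app:main}

\subsection{The allowance provided by the lines}

Let $\bm B_e=(\widehat{\bm K}_e-\bm K_e)^{1/2}$, and stack these matrices vertically into $\bm B$. Let $\bm\Theta$ act as $\bm\Theta_e$ on the block of $e$, and put $\bm D=\bigoplus_nc_n^{-1}\bm I$. Since $\bm B_e$ commutes with $\bm J$,
\begin{equation}\label{eq:factor}
\bm Q=\bm B^\top(\bm I+s\bm\Theta)^{-1}\bm B,\qquad\bm H=\bm G(0)-\bm B^\top\bm B .
\end{equation}

\begin{lem}\label{lem:cs}
Inequality \eqref{eq:Kbound} implies $\bm B\bm D\bm B^\top\preceq\He\bm\Theta$.
\end{lem}

\begin{proof}
For a real vector $\bm w=(\bm w_e)$, let $\bm g=\bm D\bm B^\top\bm w$ and
\[
E=\bm w^\top\bm B\bm D\bm B^\top\bm w=\sum_e\bm w_e^\top\bm B_e\bm g=\sum_{c_n<\infty}c_n\|\bm g_n\|^2 .
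\]
We have $\|\bm B_e\bm g\|^2\le\bm g^\top\widehat{\bm K}_e\bm g$. This is zero for a quasi-static line, because $\bm g$ vanishes at its ends. The Cauchy--Schwarz inequality over the dynamic lines gives
\[
E^2\le\Bigl(\sum_e\tau_e\|\bm w_e\|^2\Bigr)\Bigl(\sum_e\frac{\bm g^\top\widehat{\bm K}_e\bm g}{\tau_e}\Bigr).
\]
The first factor is $\bm w^\top(\He\bm\Theta)\bm w$, and the second equals $E$.
\end{proof}

\subsection{The static matrix}

The next lemma is known in equivalent forms \cite{NDBH,Bacic,Dvijotham}. We include the proof in order to identify the kernel.

\begin{lem}\label{lem:static}
Condition \textup{(C3)} at bus $n$ implies $\bm G_n(0)\succ0$. If \textup{(C3)} holds at all buses, then $\bm H\succeq0$. If moreover \eqref{eq:alpha} is strict at one bus, then $\ker\bm H$ consists of the uniform phase shifts.
\end{lem}

\begin{proof}
For $e=\{n,m\}$, put $\delta_e=\varphi_n^\circ-\varphi_m^\circ$, $w_e=b_eV_n^\circ V_m^\circ$, $\theta_e=\theta_n-\theta_m$ and $u_e=u_n+u_m$. The line contributes $b_e(V_n^\circ)^2-w_e\cos\delta_e$ to $q_n^\circ$ and $w_e\sin\delta_e$ to $p_n^\circ$. Its total contribution to $\bm x^\top\bm H\bm x$ is
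\[
k_{ne}u_n^2+k_{me}u_m^2+w_e\bigl[(\theta_e^2-u_e^2)\cos\delta_e+2u_e\theta_e\sin\delta_e\bigr].
\]
Complete the square in $\theta_e$ and use $u_e^2=2u_n^2+2u_m^2-(u_n-u_m)^2$. This gives
\begin{multline*}
\bm x^\top\bm H\bm x=\sum_nV_n^\circ(\alpha_n-\alpha_n^{\min})u_n^2\\
+\sum_ew_e\Bigl[(\theta_e+u_e\tan\delta_e)^2\cos\delta_e+\frac{(u_n-u_m)^2}{\cos\delta_e}\Bigr].
\end{multline*}
Under (C3) all terms are nonnegative. On the kernel, $u$ is constant because the grid is connected. One strict inequality forces $u=0$, and then $\theta$ is constant.

For $\bm x$ supported at $n$, the same computation involves only the lines at $n$ and shows $\bm H_{nn}\succeq0$. The matrix $\bm G_n(0)$ exceeds $\bm H_{nn}$ by a positive multiple of $\bm I$.
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Proposition~\ref{pro:main}]
Assume for the moment only that, at each bus, $\chi_n$ has no imaginary root, $\bm G_n(0)\succ0$, and (C2) holds. By \eqref{eq:dc}, \eqref{eq:PiU} and Lemma~\ref{lem:cs}, Lemma~\ref{lem:count} applies with $\chi=\prod_n\chi_n$. By \eqref{eq:char} and \eqref{eq:factor}, we have $f=\chi_L\chi_{\rm grid}$ and $\bm L=\bm H$. Therefore
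\begin{equation}\label{eq:index}
\nu_+(\chi_{\rm grid})=\nu_-(\bm H)+\sum_n\nu_+(\chi_n).
\end{equation}
Under (C1) the sum vanishes.

By the same lemma, the only imaginary eigenvalue is $0$, with algebraic multiplicity $\dim\ker\bm H$. Every $\bm x\in\ker\bm H$, with static currents and zero internal states, is an equilibrium of the linearized grid. So this eigenvalue is semisimple. The remaining claims follow from Lemma~\ref{lem:static}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:passive}]
We drop the bus index. At $s=j\omega$ we have $\bm F_e^{-1}-(\bm F_e^{-1})^\dagger=2j\omega\tau_e\bm I$, and hence $\bm F_e-\bm F_e^\dagger=-2j\omega\tau_e\bm F_e^\dagger\bm F_e$. For $\omega\ne0$ this gives
\begin{equation}\label{eq:ImW}
(\bm W-\bm W^\dagger)/(2j\omega)=\He\bm T^{-1}-\bm\Gamma .
\end{equation}
Where $\bm W$ is invertible, $\bm X=\bm W^{-1}$ and
\[
\bm W^\dagger\bm\Pi\bm W=\He\bm T^{-1}-\bm\Gamma+\bm W^\dagger\bm W/c .
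\]
This extends to $\omega=0$ by continuity. Thus (C1) and (C2) imply \eqref{eq:W}.

Conversely, assume \eqref{eq:W}. A kernel vector of $\bm W$ at $\omega\ne0$ would contradict \eqref{eq:ImW}, and $\bm W(0)=\bm G(0)\succ0$. So $\chi_n$ has no imaginary root, and (C2) holds. It remains to show that $\nu_+(\chi_n)=0$.

Apply Lemmas~\ref{lem:count} and~\ref{lem:cs} to this bus alone, with $\widehat{\bm K}_e=k_{ne}\bm I$ and $\bm K_e=\bm0$. Then $\bm L=\bm A$, and $f$ is $\det(s\bm I+\bm T\bm A)$ times a polynomial with stable roots. Hence
\[
\nu_+\bigl(\det(s\bm I+\bm T\bm A)\bigr)=\nu_+(\chi_n)+\nu_-(\bm A).
\]
Now put $\bm T_t=(1-t)\bm T+t\bm I$. These matrices are stable and uniformly bounded in the right half-plane. On the imaginary axis they are invertible, with $\He\bm T_t^{-1}\succ0$. Lemma~\ref{lem:homotopy} thus applies to
\[
\det(s\bm I+\bm T_t\bm A)=\det\bm T_t\,\det(\bm A+s\bm T_t^{-1}).
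\]
Comparing $t=0$ with $t=1$ gives $\nu_+(\det(s\bm I+\bm T\bm A))=\nu_-(\bm A)$, so $\nu_+(\chi_n)=0$.

Finally, $\bm F_e(j\omega)$ is normal, and for $\omega\ge0$
\begin{equation}\label{eq:Fnorm}
\|\bm F_e(j\omega)\|=\frac{|\lambda_e|}{|\lambda_e-j\omega|}\le\frac{|\lambda_e|}{r_e}
\end{equation}
on every dynamic line. Hence $\bm\Gamma\preceq\gamma\bm I$, and \eqref{eq:floor} implies \eqref{eq:W}.
\end{proof}

\section{Proof of Proposition \ref{pro:third}}
\label{app:third}

We verify \eqref{eq:W}. Fix $\omega\ge0$ and put $f=\|\bm F(j\omega)\|$, $\xi=\omega/|\lambda|$ and $y=\omega^2/(r|\lambda|)$. From \eqref{eq:Fnorm} and $|\lambda|\le|\lambda-j\omega|+\omega$ we get
\[
f\le1+\xi f\le1+\tfrac12f+\tfrac12\xi^2f .
\]
Since $\xi^2f\le y$, it follows that $f\le2+y$.

Let $\bm x=(u,\theta)^\top\in\mathbb C^2$ be nonzero. The second component of $\bm W\bm x$ is $a_1+a_2$, where
\[
a_1=j\omega(d_p+j\omega M)\theta,\quad a_2=p^\circ u-q^\circ\theta+k(\bm F\bm x)_2 .
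\]
The assumptions give $|a_1|\ge4ky|\theta|$ and $|a_2|\le k(1+f)\|\bm x\|$. We use $|a_1+a_2|^2\ge|a_1|^2/5-|a_2|^2/4$ and $c=k/\tau$ to obtain
\begin{multline*}
\frac1{k\tau}\,\bm x^\dagger\bigl(\He\bm T^{-1}+\bm W^\dagger\bm W/c-\bm\Gamma\bigr)\bm x\\
\ge\Bigl(\frac{d_q}{k\tau}-\psi\Bigr)|u|^2+\Bigl(11+\frac{16}5y^2-\psi\Bigr)|\theta|^2,
\end{multline*}
where $\psi=f^2+(1+f)^2/4$. Both $1$ and $f$ are at most $|\lambda|/r$. So $\psi\le2|\lambda|^2/r^2=2/(r\tau)$, and the first coefficient is positive. By $f\le2+y$, the second coefficient is at least $1.95y^2-5.5y+4.75$. This polynomial has negative discriminant and is therefore positive. Corollary~\ref{cor:passive} gives the first claim.

In the two-bus grid, the mode $\bm x_1=-\bm x_2$ leaves the midpoint fixed, so it obeys the test system. We have $\sigma^\circ=0$ and $\bm F=\bm I-s\bm\Theta+O(s^2)$. Near $s=0$ we can eliminate $u$ and obtain
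\[
Ms^2+(d_p-k\tau)s+k+O(s^2)=0,
\]
with an analytic remainder that does not depend on $M$. Put $\epsilon=M^{-1/2}$ and $s=\epsilon\zeta$. The implicit function theorem gives the roots
\[
\zeta=\pm j\sqrt k+\epsilon(k\tau-d_p)/2+O(\epsilon^2).
\]
They have positive real part if $d_p<k\tau$ and $M$ is large. \qed

\section{Proof of Proposition \ref{pro:converse}}
\label{app:converse}

\subsection{Devices with a prescribed response}

\begin{lem}\label{lem:interp}
Consider a bus with $c<\infty$ and $\bm G(0)\succ0$. Let $\omega_*>0$, and let $\bm x,\bm y\in\mathbb C^2$ satisfy
\begin{equation}\label{eq:data}
\|\bm y\|^2/c-\Im(\bm y^\dagger\bm x)/\omega_*>0 .
\end{equation}
For every $(s',\bm x')$ close enough to $(j\omega_*,\bm x)$, there is a device that satisfies \textup{(C1)}, \textup{(C2)} and $\bm X(s')\bm y=\bm x'$.
\end{lem}

\begin{proof}
Put $\bm E=\bm G(0)^{-1}$. We first construct $\bm X=\bm E-s\bm U$ and then the device.

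By \eqref{eq:data}, $\bm y\ne\bm0$. Let $\mu=\Im(\bm y^\dagger\bm x)/\|\bm y\|^2$. As $\bm y^\dagger(\bm x-j\mu\bm y)$ is real, there is a Hermitian $\bm Z$ with $\bm Z\bm y=\bm x-j\mu\bm y$. The matrix $\bm U_*=(\bm E-\bm Z-j\mu\bm I)/(j\omega_*)$ satisfies
\[
(\bm E-j\omega_*\bm U_*)\bm y=\bm x,\qquad\He\bm U_*=-\frac{\mu}{\omega_*}\bm I\succ-\frac1c\bm I .
\]
At a nonreal $s$, the numbers $(s+1)^{-2}$ and $(s+1)^{-3}$ form a real basis of $\mathbb C$. So there are real matrices $\bm E_2,\bm E_3$ for which
\[
\bm U_1(s)=\frac{\bm E}{s+1}+\frac{\bm E_2}{(s+1)^2}+\frac{\bm E_3}{(s+1)^3}
\]
takes the value $\bm U_*$ at $j\omega_*$. Then $\He\bm U_1(j\omega)+\bm I/c\succ0$ near $\pm\omega_*$ and for large $|\omega|$.

The function
\[
\phi(s)=\frac{s^2+\omega_*^2}{(s+1)(s^2+\omega_*^2)+s}
\]
is stable by the Routh criterion. On the imaginary axis $\Re\phi=|\phi|^2$, which vanishes only at $\pm\omega_*$. By compactness there are $\kappa,\epsilon>0$ with
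\[
\He(\bm U_1+\kappa\phi\bm I)+\bm I/c\succeq\epsilon\bm I
\]
on the whole axis. We set
\[
\bm U=\bm U_1+\kappa\Bigl(\phi-\frac1{s+L}\Bigr)\bm I+\frac{\bm E_2'}{(s+1)^2}+\frac{\bm E_3'}{(s+1)^3}.
\]
Choose first $L>0$ large and then $(s',\bm x')$ close to $(j\omega_*,\bm x)$. The equation $(\bm E-s'\bm U(s'))\bm y=\bm x'$ can then be met with real matrices $\bm E_2',\bm E_3'$ that are as small as we wish. In particular we can keep $\He\bm U+\bm I/c\succ0$ on the axis. Since $s\bm U\to\bm E$ at infinity, $\bm X=\bm E-s\bm U$ is stable and strictly proper. It satisfies (C2) by \eqref{eq:PiU}.

As in internal model control, take a minimal realization of the proper matrix
\[
\bm T=s\bm X(\bm I-\bm G\bm X)^{-1}.
\]
The test system is the feedback loop of $\bm T$ and $\bm G/s$. The realization of $\bm G/s$ by the state $\bm x$ and the line currents is stabilizable. It is detectable because $\bm G(0)$ is invertible. Up to sign, the four transfer matrices of the loop are
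\[
\bm I-\bm G\bm X,\quad\bm I-\bm X\bm G,\quad s\bm X,\quad(\bm I-\bm G\bm X)\bm G/s .
\]
All are stable, the last one because $\bm G(0)\bm X(0)=\bm I$. A well-posed loop of stabilizable and detectable systems is asymptotically stable if these four matrices are stable \cite[Ch.~5]{Zhou}. So (C1) holds, and the response of the test system is $\bm X$.
\end{proof}

\subsection{Construction of the unstable grid}

\begin{proof}[Proof of Proposition~\ref{pro:converse}]
Part (b) follows from \eqref{eq:index}.

If $\beta\ne0$, then $\bm X_n(0)$ is not symmetric, by \eqref{eq:dc}. As $\omega\searrow0$, the matrix $\omega\bm\Pi_n(\omega)$ tends to $(\bm X_n(0)^\top-\bm X_n(0))/(2j)$. This limit is Hermitian, traceless and nonzero. Hence $\bm\Pi_n(\omega)$ has a negative eigenvalue for small $\omega>0$.

For part (a), choose $\bm y_n$ with $\bm y_n^\dagger\bm\Pi_n(\omega_*)\bm y_n<0$. Define $\bm h$, and then $\bm y_i$ at all buses of the star, by
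\[
\bm y_i=c_i\bm V_i^{-1}\bm h .
\]
For $s$ near $j\omega_*$, let $\bm x_n(s)=\bm X_n(s)\bm y_n$. For each line $e=\{n,m\}$, define $\bm x_m(s)$ by
\begin{equation}\label{eq:mid}
\bm V_n\bm x_n+\bm V_m\bm x_m=\frac2{\tau_e}(\bm I+s\bm\Theta_e)\bm h .
\end{equation}
At every bus $i$ we then have
\begin{equation}\label{eq:Qx}
(\bm Q(s)\bm x(s))_i=\sum_{e\ni i}\frac{2b_e}{\tau_e}\bm V_i^\top\bm h=\bm y_i .
\end{equation}
At $s=j\omega_*$, put
\[
\epsilon_i=\|\bm h\|^2-\Im(\bm h^\dagger\bm V_i\bm x_i)/\omega_* .
\]
The left side of \eqref{eq:data} at bus $i$ equals $c_i\epsilon_i/(V_i^\circ)^2$. At bus $n$ it also equals $\bm y_n^\dagger\bm\Pi_n(\omega_*)\bm y_n$, so $\epsilon_n<0$. Multiplying \eqref{eq:mid} by $\bm h^\dagger$ and taking imaginary parts gives $\epsilon_n+\epsilon_m=0$. Hence \eqref{eq:data} holds at every neighbor $m$. Moreover, $\bm G_m(0)\succ0$ by Lemma~\ref{lem:static}.

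Choose $s'$ with $\Re s'>0$ so close to $j\omega_*$ that Lemma~\ref{lem:interp} applies at all neighbors with $\bm x'=\bm x_m(s')$. With the resulting devices, \eqref{eq:Qx} gives
\[
\bm x(s')=\bm X(s')\bm y=\bm X(s')\bm Q(s')\bm x(s').
\]
Here $\bm x(s')\ne\bm0$ because $\bm y\ne\bm0$. By \eqref{eq:char}, $s'$ is an eigenvalue of the star.
\end{proof}

\end{document}
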